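# A Fault-Tolerant Method for Solving Lipschitz Monotone Generalized Variational Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a generalized variational inequality with a monotone $L$-Lipschitz mapping, the dual algorithm of Anh and Kim reduces the truncated dual gap to $LR^2/(2T)$ with $2T$ exact evaluations. We obtain the same bound when up to $K$ evaluations return arbitrary wrong answers at unknown times. The bound $K$ is given, and the other evaluations are exact. Our method uses at most $2T+2K+2\sqrt{KT}$ evaluations, while in high dimension every deterministic method needs at least $T+2K-1$ for $T\ge2$. In particular, the rate $O(1/N)$ after $N$ evaluations survives any fixed fraction of faults below $1/2$, and this threshold is sharp. If only the oscillation of the mapping is bounded, we show that a fixed fraction of faults causes a nonvanishing worst-case error for deterministic methods.

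## 1. Introduction

Let $C\subseteq\mathbb R^n$ be closed and convex, let $F:C\to\mathbb R^n$, and let $\varphi:C\to\mathbb R$ be convex and lower semicontinuous. The generalized variational inequality asks for $x^*\in C$ with

$$\langle F(x^*),x-x^*\rangle+\varphi(x)-\varphi(x^*)\ge0,\quad\forall x\in C.\tag{GVI}$$

It covers convex programs, saddle-point problems and many equilibrium models (see [2]). Accuracy will be measured by the dual gap function $g_R$, truncated to a ball of radius $R$.

Anh and Kim [1, Theorem 3.3], extending Nesterov's dual extrapolation [3], proved that for monotone $L$-Lipschitz $F$, $T$ iterations give

$$g_R\le\frac{LR^2}{2T}.\tag{1.1}$$

Each iteration uses two values of $F$, a projection and a strongly convex subproblem. The prox-method [4] has the same order, which is optimal on a high-dimensional ball [5, 6]. Anchored methods later achieved this order for the residual of the last iterate [7–11]. Faster rates are known on special sets such as the $\ell_1$ ball [12].

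These results assume that every answer is correct. Suppose instead that up to $K$ answers are wrong. One remedy is to repeat every call until $K+1$ answers agree, which takes at least $2T(K+1)$ calls. Another is to treat the faults as perturbations. This adds a term proportional to the average error [13], hence of order $K/N$ after $N$ calls if the errors are bounded. Regret bounds for learning with outliers [14] and for corrupted games [15] also contain terms linear in the corruption. Both remedies give a gap of order $(K+1)/N$, which does not tend to zero when a fixed fraction of the calls is faulty.

In this paper we show that the cost of faults is additive. We prove the following.

* For monotone $L$-Lipschitz $F$, the bound (1.1) is attained with at most $2T+2K+2\sqrt{KT}$ calls (Theorem 3.3). The faults may be unbounded and adaptive, and they may also affect the projection and the subproblem solver. For $K=0$ we recover (1.1) with the same constant and the same number of calls. For strongly monotone $F$ the error decreases geometrically in $T$.
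* In dimension $n\ge2T$, with $T\ge2$, every deterministic method needs at least $T+2K-1$ calls (Theorem 4.2). The deterministic complexity of reaching a gap $\varepsilon<LR^2/2$ in high dimension is therefore $\Theta(LR^2/\varepsilon+K)$.
* If the Lipschitz condition is replaced by a bound $M$ on the oscillation of $F$, in the spirit of [1, Theorem 3.5], the term $K/N$ is unavoidable. On a high-dimensional ball, for $K\le N/4$, the optimal deterministic error is $\Theta(MR(N^{-1/2}+K/N))$ (Theorems 3.7 and 4.3).

We assume that $K$ is known, that the nonfaulty calls are exact, and that the method's own memory and arithmetic are reliable.

The underlying recursion and its potential function are known. They come from the fast extragradient method [8, 9] and its composite and strongly monotone versions [10, 11]. Backtracking is a standard tool in searching with errors [16, 17], and cancelling contradictory pairs is the idea of the Boyer–Moore vote [18]. Our contribution is to connect these ideas. The potential involves only one answer and no unknown solution, and it can become positive only if two neighboring answers contradict each other. Thus only the last answer has to be certified, and undetected faults before it do no harm. To our knowledge, an additive bound of this kind has not been obtained before for monotone variational inequalities.

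Section 2 describes the fault model and the potential. Section 3 contains the algorithms and their analysis. Section 4 gives an example and the lower bounds.

## 2. Preliminaries

**Definition 2.1.** Let $\mu\ge0$ and $L>0$. The mapping $F$ is

(i) *$\mu$-monotone* if $\langle F(x)-F(y),x-y\rangle\ge\mu\|x-y\|^2$ for all $x,y\in C$, and *monotone* if this holds with $\mu=0$;

(ii) *$L$-Lipschitz* if $\|F(x)-F(y)\|\le L\|x-y\|$ for all $x,y\in C$.

Our standing assumptions are:

($A_1$) $C$ is closed and convex, and a point $\bar x\in C$ is given;

($A_2$) $\varphi:C\to\mathbb R$ is convex and lower semicontinuous;

($A_3$) $F$ is $\mu$-monotone for a given $\mu\ge0$.

The set $C$ may be unbounded and may have empty interior. Let $\psi=\varphi$ on $C$ and $\psi=+\infty$ outside $C$. Then $x^*$ solves (GVI) if and only if $0\in F(x^*)+\partial\psi(x^*)$. As in [1], put

$$g_R(x):=\sup\{\langle F(u),x-u\rangle+\varphi(x)-\varphi(u)\mid u\in C,\ \|u-\bar x\|\le R\}.$$

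Write $B_R(\bar x)$ for the closed ball, $Pr_C$ for the projection onto $C$, and

$$P(z):=\arg\min\Big\{\varphi(y)+\frac L2\|y-z\|^2\ \Big|\ y\in C\Big\}.$$

The optimality condition for this problem is

$$L(z-P(z))\in\partial\psi(P(z)).\tag{2.1}$$

Our main algorithm accesses the problem only through the maps

$$\mathcal O_1(a):=F(Pr_C(a)),\qquad \mathcal O_2(z):=\big(P(z),F(P(z))\big).$$

Each involves one evaluation of $F$.

**Definition 2.2.** A *call* submits an input to $\mathcal O_1$ or $\mathcal O_2$ and receives a *report* in $\mathbb R^n$ or $\mathbb R^n\times\mathbb R^n$, respectively. The call is *correct* if the report equals the value of the map at that input, and *faulty* otherwise. The times and contents of faulty reports may be chosen by an adversary who knows the problem, the method and the history.

For $A\ge0$ define the potential

$$E_A(y,v):=\langle v-\mu(y-\bar x),\,y-\bar x\rangle+\frac A{2L}\|v\|^2.$$

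The next lemma shows that a single pair with nonpositive potential certifies accuracy, however that pair was found.

**Lemma 2.3.** *Assume ($A_1$)–($A_3$). Let $A>0$, $y\in C$ and $v\in F(y)+\partial\psi(y)$.*

(i) *If $\mu=0$, then $g_R(y)\le E_A(y,v)+LR^2/(2A)$ for all $R>0$.*

(ii) *If $E_A(y,v)\le0$, $x^*$ solves (GVI) and $D=\|x^*-\bar x\|$, then*

$$\mu\|y-x^*\|\le\|v\|\le\frac{LD}{A}\Big(1+\sqrt{1+2\mu A/L}\Big).$$

*Proof.* Translate so that $\bar x=0$.

(i) Let $u\in C$ and $\|u\|\le R$. Monotonicity and the subgradient inequality give

$$\langle F(u),y-u\rangle+\varphi(y)-\varphi(u)\le\langle v,y-u\rangle\le E_A(y,v)-\frac A{2L}\|v\|^2+R\|v\|.$$

The last two terms add up to at most $LR^2/(2A)$.

(ii) Put $r=y-x^*$. Since $F+\partial\psi$ is $\mu$-monotone, $\langle v,r\rangle\ge\mu\|r\|^2$. Hence $\mu\|r\|\le\|v\|$ and $\|2\mu r-v\|\le\|v\|$. It follows that

$$\begin{aligned}\frac A{2L}\|v\|^2&\le\mu\|y\|^2-\langle v,y\rangle\\&=\mu D^2+\langle2\mu r-v,x^*\rangle+\mu\|r\|^2-\langle v,r\rangle\le\mu D^2+D\|v\|.\end{aligned}$$

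Solving this quadratic inequality gives the result. □

## 3. Fault-Tolerant Algorithms

Put $q=1+2\mu/L$ and $A_0=0$. For $t\ge1$ let

$$A_t=1+qA_{t-1},\qquad\sigma_t=\frac{A_{t-1}}{A_t},\qquad\lambda_t=q\sigma_t=1-\frac1{A_t}.$$

Thus $A_t=t$ when $\mu=0$. Starting from $y^0=\bar x$ and $v^0=0$, *level* $t\ge1$ is generated by the scheme

$$\begin{aligned}
c^t&:=\bar x+\lambda_t(y^{t-1}-\bar x),\\
a^t&:=c^t-\frac{\sigma_t}{L}v^{t-1},&\qquad f^t&:=\text{a report for }\mathcal O_1(a^t),\\
z^t&:=c^t-\frac1Lf^t,&(y^t,h^t)&:=\text{a report for }\mathcal O_2(z^t),\\
v^t&:=h^t+L(z^t-y^t).
\end{aligned}\tag{3.1}$$

We call $f^t$ the *trial report* and $(y^t,h^t)$ the *main report* of the level. They are subjected to two tests:

$$\|h^t-f^t\|\le L\|y^t-a^t\|,\tag{3.2}$$

$$\langle v^t-v^{t-1},y^t-y^{t-1}\rangle\ge\mu\|y^t-y^{t-1}\|^2\qquad(t\ge2).\tag{3.3}$$

**Lemma 3.1.** *Assume ($A_1$)–($A_3$), and let $F$ be $L$-Lipschitz.*

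(i) *If (3.2) fails, then the trial report or the main report of level $t$ is faulty.*

(ii) *If (3.3) fails, then the main report of level $t-1$ or that of level $t$ is faulty.*

(iii) *If the tests hold at levels $1,\dots,T$, then $E_{A_T}(y^T,v^T)\le0$, whether or not any of the reports is correct.*

*Proof.* (i) If both reports are correct, then $y^t\in C$ and

$$\|h^t-f^t\|\le L\|y^t-Pr_C(a^t)\|\le L\|y^t-a^t\|.$$

(ii) By (2.1), a correct main report at level $s$ gives $v^s\in F(y^s)+\partial\psi(y^s)$, whatever the input $z^s$ was. Any two such pairs satisfy (3.3).

(iii) Translate so that $\bar x=0$. Fix $t$, omit it from $\lambda_t$ and $\sigma_t$, and write $(y,v)=(y^{t-1},v^{t-1})$ and $(y',v')=(y^t,v^t)$. Put

$$w=v-\mu y,\qquad w'=v'-\mu y',\qquad d=L(\lambda y-y').$$

Then $y'-y=-(1-\lambda)y-d/L$ and $\lambda(y'-y)=-(1-\lambda)y'-d/L$. Therefore

$$0\le\lambda\langle w'-w,y'-y\rangle=\lambda(1-\lambda)\langle w,y\rangle-(1-\lambda)\langle w',y'\rangle-\frac1L\langle w'-\lambda w,d\rangle.\tag{3.4}$$

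The inequality follows from (3.3) if $t\ge2$, and from $\lambda_1=0$ if $t=1$.

By (3.1), $h^t-f^t=v'-d$ and $L(y'-a^t)=\sigma v-d$. So (3.2) says that $\|v'-d\|\le\|d-\sigma v\|$. Also $w'-\lambda w=v'-\lambda v+(\mu/L)d$. Using $\lambda=q\sigma$ and $q\ge1$, we get

$$\begin{aligned}2\langle w'-\lambda w,d\rangle&=\|v'\|^2-\lambda\sigma\|v\|^2+q\|d-\sigma v\|^2-\|v'-d\|^2\\&\ge\|v'\|^2-\lambda\sigma\|v\|^2.\end{aligned}\tag{3.5}$$

Insert (3.5) into (3.4) and multiply by $A_t$. Since $A_t(1-\lambda)=1$ and $A_t\sigma=A_{t-1}$, this yields

$$E_{A_t}(y^t,v^t)\le\lambda_tE_{A_{t-1}}(y^{t-1},v^{t-1}).\tag{3.6}$$

As $E_{A_0}(y^0,v^0)=0$, the claim follows by induction. □

The algorithm stores a chain of levels that pass the tests. To *cancel* two reports means to discard both and to increase a counter $p$ by one. The main report of level $t$ is stored in $m_t$ identical copies, each obtained from a separate call. Collecting $B$ copies before advancing limits how often the adversary can force a retreat.

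**Algorithm 3.2.**

*Initialization.* Choose integers $T\ge1$, $B\ge1$ and $K\ge0$. Set $t:=1$ and $p:=0$.

*Iterations.* The vectors $a^t$, $z^t$ and $v^t$ are always computed from the current reports by (3.1).

*Step 1.* Call $\mathcal O_1(a^t)$ and store the report as $f^t$.

*Step 2.* Call $\mathcal O_2(z^t)$ to obtain $(y^t,h^t)$. Apply the first of the following rules that fits.

* (a) If (3.2) fails, cancel the new report with $f^t$ and go to Step 1.
* (b) If $t\ge2$ and (3.3) fails, cancel the new report with one copy of the main report of level $t-1$, so that $m_{t-1}$ decreases by one. If now $m_{t-1}=0$, then *drop* $f^t$ (discard it without changing $p$) and set $t:=t-1$. In either case go to Step 2.
* (c) Otherwise store the new report, set $m_t:=1$ and go to Step 3.

*Step 3.* The *quota* is $B$ if $t<T$, and the current value of $K-p+1$ if $t=T$. While $m_t$ is positive and below the quota, call $\mathcal O_2(z^t)$ again. If the report equals the stored one, keep it and increase $m_t$ by one. Otherwise cancel it with one stored copy and decrease $m_t$ by one.

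*Step 4.* If $m_t=0$, go to Step 2. If $m_t>0$ and $t<T$, set $t:=t+1$ and go to Step 1. Otherwise stop.

*Output.* The pair $(y^T,v^T)$.

The algorithm stores $O(T)$ vectors and counters, and does $O(n)$ arithmetic operations per call.

**Theorem 3.3.** *Assume ($A_1$)–($A_3$), let $F$ be $L$-Lipschitz, and suppose that at most $K$ calls are faulty. Then Algorithm 3.2 stops after at most*

$$(B+1)T+2K+\frac KB\tag{3.7}$$

*calls. For $B=\max\{1,\lceil\sqrt{K/T}\,\rceil\}$ this is at most $2T+2K+2\sqrt{KT}$. The output satisfies $y^T\in C$ and $v^T\in F(y^T)+\partial\psi(y^T)$, together with the following bounds, in which $x^*$ is any solution of (GVI).*

(i) *If $\mu=0$, then*

$$g_R(y^T)\le\frac{LR^2}{2T}\quad\text{for all }R>0,\qquad\|v^T\|\le\frac{2L\|x^*-\bar x\|}{T}.$$

*The first bound does not require a solution to exist.*

(ii) *If $\mu>0$, then*

$$\|y^T-x^*\|\le\frac{2\|x^*-\bar x\|}{(1+2\mu/L)^{T/2}-1}.$$

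*Proof.* We first bound $p$. A pair cancelled in Step 2 contains a faulty report by Lemma 3.1(i) or (ii). A pair cancelled in Step 3 consists of two different reports for the same input, so it also contains a faulty one. The cancelled pairs are disjoint. Hence at all times $p\le K$, and at most $K-p$ of the uncancelled reports are faulty.

Next we count the calls. Once processed, every report is cancelled, dropped or stored.

Exactly $2p$ reports are cancelled.

A trial report $f^t$ is dropped only when the last copy of the main report of level $t-1$ is cancelled. That main report had $B$ copies when the algorithm advanced to level $t$. Copies disappear only by cancellation, and each cancelled pair contains exactly one previously stored report. We can thus assign $B$ cancelled pairs to each drop, with no pair assigned twice. So at most $p/B$ reports are dropped.

The stored reports consist of at most $T$ trial reports, at most $B(T-1)$ copies at levels below $T$, and the copies at level $T$. When Step 3 is entered at level $T$, we have $m_T+p=1+p\le K+1$. During that step an agreement raises $m_T+p$ by one and a disagreement leaves it unchanged. The step ends if the sum reaches $K+1$. Hence level $T$ never holds more than $K-p+1$ copies.

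The number of calls made at any time is therefore at most

$$2p+\frac pB+T+B(T-1)+K-p+1\le(B+1)T+2K+\frac KB.$$

Every cycle of the algorithm makes a call, so the algorithm stops and (3.7) holds. For the stated choice of $B$ we have $(B+1)T\le2T+\sqrt{KT}$ and $K/B\le\sqrt{KT}$.

It remains to examine the output. At termination, level $T$ holds $K-p+1$ identical uncancelled reports, so at least one of them is correct. Thus $y^T=P(z^T)\in C$ and $h^T=F(y^T)$, and (2.1) gives $v^T\in F(y^T)+\partial\psi(y^T)$.

A main report is stored only after passing its tests. A trial report is replaced only when its level holds no main report, and the values at a level change only when all higher levels are empty. The final chain therefore passes all tests, and Lemma 3.1(iii) gives $E_{A_T}(y^T,v^T)\le0$.

If $\mu=0$, then $A_T=T$ and (i) follows from Lemma 2.3. If $\mu>0$, then $1+2\mu A_T/L=q^T$. Lemma 2.3(ii) then gives

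$$\mu\|y^T-x^*\|\le\frac{2\mu\|x^*-\bar x\|(1+q^{T/2})}{q^T-1},$$

which is (ii). □

**Corollary 3.4.** *Assume ($A_1$)–($A_3$) with $\mu=0$, and let $F$ be $L$-Lipschitz. Let $\alpha\in[0,1/2)$ and an integer $N\ge6/(1-2\alpha)^2$ be given. If at most $\alpha N$ of the first $N$ calls are faulty, then Algorithm 3.2, with parameters chosen from $N$ and $\alpha$, stops within $N$ calls and*

$$g_R(y^T)\le\frac{6LR^2}{(1-2\alpha)^2N}.$$

*Proof.* Put $s=1-2\alpha$, $K=\lfloor\alpha N\rfloor$, $B=\lceil1/s\rceil$ and $T=\lfloor s^2N/6\rfloor\ge s^2N/12$. Since $B+1\le3/s$, the quantity (3.7) is at most $sN/2+2\alpha N+sN/2=N$. The first $N$ calls do not depend on later ones, so we may regard all later calls as correct and apply Theorem 3.3. □

For example, suppose each call fails independently with probability $\rho<1/2$, and take $\alpha=\rho/2+1/4$. By Hoeffding's inequality, the hypothesis on the faults holds with probability at least $1-\exp(-(1-2\rho)^2N/8)$. The resulting rate has no logarithmic factor.

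Convergence under a fixed fraction of faults also holds for some non-Lipschitz mappings. We do not claim that the next exponent is optimal for $\nu<1$.

**Corollary 3.5.** *Assume ($A_1$)–($A_3$) with $\mu=0$, and let $\|F(x)-F(y)\|\le H\|x-y\|^\nu$ on $C$, where $H>0$ and $1/3<\nu\le1$. Given $R$ and $T$, put $r=RT^{-3/2}$ and $L=Hr^{\nu-1}$, and replace (3.2) by*

$$\|h^t-f^t\|^2\le L^2\big(\|y^t-a^t\|^2+r^2\big).$$

*If at most $K$ calls are faulty, then Algorithm 3.2 stops within (3.7) calls and $g_R(y^T)\le HR^{1+\nu}T^{-(3\nu-1)/2}$.*

*Proof.* Since $Hs^\nu\le L\max\{s,r\}$ for $s\ge0$, two correct reports pass the new test. The count of calls and the correctness of the last report follow as before.

The right side of (3.5) decreases by $L^2r^2$. With $e_t=E_t(y^t,v^t)$, inequality (3.6) becomes $te_t\le(t-1)e_{t-1}+t^2Lr^2/2$. Hence $e_T\le T^2Lr^2/2=LR^2/(2T)$. Lemma 2.3(i) gives $g_R(y^T)\le LR^2/T$, which is the stated bound. □

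Now suppose that all we know, besides monotonicity, is

$$C\subseteq B_R(\bar x),\qquad\|F(x)-F(y)\|\le M\quad\forall x,y\in C,\tag{3.8}$$

with $M>0$. Here we let faults affect only the values of $F$. A standard proximal subgradient method with clipping then applies. We include it because it matches the lower bound of Theorem 4.3.

**Algorithm 3.6.**

*Initialization.* Given $N>2K$, put $S=N-2K$ and $\tau=R/(M\sqrt S)$. Evaluate $F(\bar x)$ a total of $2K+1$ times and let $\bar f$ be the majority value. Set $x^0:=\bar x$ and $b^0:=0$.

*Iterations.* For $k=1,\dots,S$ do the following.

*Step 1.* Compute
$$x^k:=\arg\min\Big\{\langle\bar f+b^{k-1},y\rangle+\varphi(y)+\frac1{2\tau}\|y-x^{k-1}\|^2\ \Big|\ y\in C\Big\}.$$

*Step 2.* If $k<S$, obtain a report $f$ for $F(x^k)$ and let $b^k$ be the projection of $f-\bar f$ onto $B_M(0)$. If $k=S$, put $b^S:=0$.

*Output.* $\hat x:=S^{-1}\sum_{k=1}^Sx^k$.

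**Theorem 3.7.** *Assume ($A_1$)–($A_3$) and (3.8). Suppose that the subproblems are solved exactly and that at most $K$ values of $F$ are faulty. Then Algorithm 3.6 uses $N$ evaluations and*

$$g_R(\hat x)\le\frac{MR}{\sqrt{N-2K}}+\frac{(4K+2)MR}{N-2K}.$$

*Proof.* The number of evaluations is $2K+1+S-1=N$, and $\bar f=F(\bar x)$. For $u\in C$, Step 1 gives

$$\langle\bar f+b^{k-1},x^k-u\rangle+\varphi(x^k)-\varphi(u)\le\frac{\|x^{k-1}-u\|^2-\|x^k-u\|^2-\|x^k-x^{k-1}\|^2}{2\tau}.$$

Add the inequality $\langle b^{k-1},x^{k-1}-x^k\rangle\le\tau M^2/2+\|x^k-x^{k-1}\|^2/(2\tau)$ and sum over $k$. As $b^0=b^S=0$, we obtain

$$\sum_{k=1}^S\big(\langle\bar f+b^k,x^k-u\rangle+\varphi(x^k)-\varphi(u)\big)\le\frac{R^2}{2\tau}+\frac{\tau M^2S}2=MR\sqrt S.$$

The norm of $F(x^k)-\bar f-b^k$ is zero for a correct report, at most $2M$ for a faulty one, and at most $M$ for $k=S$. Since $\|x^k-u\|\le2R$, replacing $\bar f+b^k$ by $F(x^k)$ increases the sum by at most $(4K+2)MR$. Now use the monotonicity of $F$ and the convexity of $\varphi$, and divide by $S$. □

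## 4. Illustrative Example and Lower Bounds

In this section $C=B_R(0)$, $\bar x=0$ and $\varphi=0$. We first show that dual extrapolation itself does not tolerate a fixed fraction of faults, even bounded ones.

**Example 4.1.** Let $n=R=L=1$ and $F\equiv1$, so that $g_1(x)=x+1$. The recursion of [1] with $\beta=1$ and $\bar w^{-1}=0$ reads

$$u^k=Pr_C(\bar w^{k-1}),\qquad x^k=Pr_C(u^k-F(u^k)),\qquad\bar w^k=\bar w^{k-1}-F(x^k).$$

If the first $2J$ values are reported as $-1$, then $x^0=\dots=x^{J-1}=1$. The average of $T\ge J$ iterates has gap at least $2J/T$, which is twice the fraction of faults.

In the following lower bounds, a method knows $C$ and $\varphi$, may query $F$ anywhere in $\mathbb R^n$, may perform arbitrary computations, and must output a point of $C$. The first proof combines a skew-symmetric chain of the kind used in [5, 6] with a tie between two instances.

**Theorem 4.2.** *Let $S,K\ge0$ be integers and let $n\ge2S+1$. For every deterministic method that makes at most $S+2K$ evaluations, there are an affine monotone $L$-Lipschitz mapping and a sequence of reports with at most $K$ faults for which the output $\hat x$ satisfies*

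$$g_R(\hat x)\ge\frac{LR^2}{2(S+1)}.$$

*Proof.* We may assume that exactly $S+2K$ queries are made. Put $m=S+1$ and $\tau=R/\sqrt m$. Define a matrix $W$ on $\mathbb R^m$ by $(Wx)_i=x_{i+1}-x_{i-1}$, with $x_0=x_{m+1}=0$. It is skew-symmetric and $\|W\|\le2$. Hence

$$G(x):=\frac L2(Wx-\tau e_1)$$

is monotone and $L$-Lipschitz. So is $x\mapsto QG(Q^\top x)$ for every $n\times m$ matrix $Q$ with orthonormal columns $q_1,\dots,q_m$. The vector $u=\tau(1,\dots,1)$ satisfies $\|u\|=R$ and $G(u)=-(L\tau/2)e_m$.

We choose the columns during the run. For $j\le S$, after the $j$th query $x^j$, choose a unit vector $q_j$ orthogonal to $x^1,\dots,x^j$ and $q_1,\dots,q_{j-1}$. All later columns will also be orthogonal to $x^j$. Hence $Q^\top x^j$ is supported on the first $j-1$ coordinates, and $QG(Q^\top x^j)$ is determined by $q_1,\dots,q_j$. We report this value.

After $S$ queries, choose a unit vector $q_m$ orthogonal to these queries and to the earlier columns. This is possible because $n\ge2S+1$. Let

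$$Q_\pm=(q_1,\dots,q_S,\pm q_m),\qquad F_\pm(x)=Q_\pm G(Q_\pm^\top x).$$

The first $S$ reports are correct for both mappings. Answer the next $K$ queries according to $F_+$ and the last $K$ according to $F_-$. For each of the two mappings, at most $K$ reports are faulty. Finally, $Q_\pm u\in C$ and

$$\langle F_\pm(Q_\pm u),\hat x-Q_\pm u\rangle=\frac{L\tau^2}2\mp\frac{L\tau}2\langle q_m,\hat x\rangle.$$

For one of the signs this is at least $L\tau^2/2=LR^2/(2m)$. □

Taking $S=0$ shows that no deterministic method can guarantee a gap below $LR^2/2$ if half of its calls may be faulty. So the threshold $1/2$ in Corollary 3.4 is sharp.

Now let $0<\varepsilon<LR^2/2$, $T=\lceil LR^2/(2\varepsilon)\rceil$ and $n\ge2T$. Let $N(\varepsilon,K)$ be the least number of evaluations with which a deterministic method guarantees $g_R\le\varepsilon$ for all monotone $L$-Lipschitz mappings, in the presence of at most $K$ faults. Theorem 4.2 with $S=T-2$ and Theorem 3.3 give

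$$T+2K-1\le N(\varepsilon,K)\le2T+2K+2\sqrt{KT}.$$

The ratio of the two bounds is at most an absolute constant, and it tends to $1$ as $K/T\to\infty$.

The last theorem shows that Corollary 3.4 has no analogue under (3.8) alone. The term $N^{-1/2}$ is classical (see [19]). The point here is the term $K/N$.

**Theorem 4.3.** *Let $0\le K<N$ and $n\ge2N$. For every deterministic method that makes at most $N$ evaluations, there are a $C^\infty$ monotone mapping satisfying (3.8) and a sequence of reports with at most $K$ faults for which the output $\hat x$ satisfies*

$$g_R(\hat x)\ge\frac{MR}9\max\Big\{\frac1{\sqrt N},\frac{K+1}N\Big\}.$$

*Proof.* Fix $\delta>0$ and an integer $m$ with $2\le m\le n+1$. Take unit vectors $a_1,\dots,a_m$ with $\langle a_i,a_j\rangle=-1/(m-1)$ for $i\ne j$. Their sum is zero.

We maintain a nonempty open set $U$ of offset vectors $b$, initially $(-\delta,\delta)^m$. At a query $x$, choose $b\in U$ for which $\langle a_i,x\rangle+b_i$ has a unique maximizing index $i$. This is possible because ties occur only on finitely many hyperplanes. Report $(M/2)a_i$, and shrink $U$ to the open subset on which $i$ is the unique maximizer at $x$. At the end of the run, fix any $b\in U$.

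Choose $i_0$ with $\langle a_{i_0},\hat x\rangle\ge0$. Suppose that $J$ is a set of $s\ge1$ indices such that $i_0\notin J$ and at most $K$ reports used an index from $J$. Let $F$ be $M/2$ times the gradient of a mollification of the convex function

$$y\mapsto\max_{i\notin J}\big(\langle a_i,y\rangle+b_i\big).$$

Take the radius of the mollifier to be at most $\delta$, and so small that all reports with an index outside $J$ are correct for $F$. This is possible because their maximizers were unique. The mapping $F$ is smooth and monotone, and $\|F\|\le M/2$, so (3.8) holds. At most $K$ reports are faulty.

Let $w$ be the unit vector in the direction of $\sum_{j\in J}a_j$. This sum has squared norm $s(m-s)/(m-1)$. Hence for all $i\notin J$,

$$\langle a_i,w\rangle=-\theta,\qquad\theta:=\sqrt{\frac{s}{(m-1)(m-s)}}.$$

Put $u=(\hat x+Rw)/2\in C$. The vector $2F(u)/M$ is a convex combination of vectors $a_i$, $i\notin J$, whose affine pieces are maximal at some point within distance $\delta$ of $u$. Each of them satisfies $\langle a_i,u\rangle\ge\langle a_{i_0},u\rangle-4\delta$, and hence $\langle a_i,\hat x\rangle\ge-8\delta$. Consequently,

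$$g_R(\hat x)\ge\langle F(u),\hat x-u\rangle\ge\frac{MR\theta}4-2M\delta.$$

It remains to choose $m$ and $J$.

* Let $m=\lfloor N/(K+1)\rfloor+2$. At least two indices are used at most $K$ times each, and one of them differs from $i_0$. We can take $s=1$, which gives $\theta=1/(m-1)\ge(K+1)/(2N)$.
* Let $m=2N+1$. At least $N$ indices other than $i_0$ are never used. We can take $s=N$, which gives $\theta=(2N+2)^{-1/2}\ge1/(2\sqrt N)$.

Use the value of $m$ that gives the larger bound, and take $\delta$ small enough. □

For $K\le N/4$, Theorems 3.7 and 4.3 agree up to an absolute constant.
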